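\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\operatorname{Err}}

\begin{document}

\title{The Fastest Linear Rate of Quantized Decentralized Optimization: RC-ALADIN Is Optimal up to a $\sqrt n$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a network can minimize a sum of convex functions when its messages are quantized and nothing else is restricted. Each node knows its cost completely, computes without limit, and may send messages of any length polynomial in the dimension $n$. For smooth, strongly convex costs with condition number $\kappa$, the Reduced Consensus Augmented Lagrangian Alternating Direction Inexact Newton (RC-ALADIN) method contracts the error by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per exchange. We prove that, for an even number of nodes, no algorithm improves this rate once $n\ge\kappa^{1+o(1)}$. Earlier lower bounds of order $\sqrt\kappa$ restricted the vectors that a node may form. The bound extends to directed graphs of any diameter. It implies that, under smoothness alone or strong convexity alone, every algorithm needs $n^{1/2-o(1)}\log(1/\epsilon)$ exchanges to reach a high accuracy $\epsilon$. For a fixed number of nodes, the exponent $1/2$ matches that of interior-point methods. The proof embeds pointer chasing into a space with an indefinite quadratic form.
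\end{abstract}

\section{Introduction}

Dual decomposition methods spend local computation in order to save communication. In the Alternating Direction Method of Multipliers (ADMM) \cite{boyd} and in ALADIN \cite{houska}, a node solves a complete optimization problem between two exchanges. In ALADIN it may also transmit a curvature matrix. This paper asks how many exchanges can be saved in this way, if the nodes may compute anything and the only restriction is that messages have a limited number of bits.

\noindent\textbf{Existing Literature.}
RC-ALADIN was introduced in \cite{duwang}. Du, Johansson and Rikos \cite{source} combined it with an inner quantized averaging layer on directed graphs. They state a linear rate under either strong convexity or $L$-smoothness alone, in terms of a constant $\delta>0$ that is not estimated. Related two-layer methods appear in \cite{du26,wu26}. When both properties hold, the rate of RC-ALADIN follows from the analysis of Peaceman--Rachford splitting \cite{giselsson,briceno}, and linear rates are known to survive finite-bit quantization \cite{magnusson,michelusi}.

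The known lower bounds are mainly of two kinds. Arjevani and Shamir \cite{arjevani} and Scaman et al.\ \cite{scaman} show that $\Omega(\sqrt\kappa\log(1/\epsilon))$ exchanges are needed if the nodes form their vectors by prescribed linear operations. Their smooth hard instances are quadratic, so an algorithm that transmits Hessians solves them in one exchange. For unrestricted algorithms, \cite{arjevani} treats a single exchange. The works \cite{tsitsiklis,korhonen,vempala,ghadiri} allow arbitrary algorithms but bound the total number of bits. For a fixed network, their bounds are small enough to fit in one message of polynomial length. There are also round lower bounds for linear programs in fixed dimension \cite{assadi}. To our knowledge, no bound on the number of exchanges that grows polynomially with $\kappa$ or $n$ was known for arbitrary algorithms with messages of arbitrary polynomial length.

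\noindent\textbf{Main Contributions.}
We prove such bounds, with the exact rate in $\kappa$ and the optimal exponent in $n$.
\\\noindent\textbf{A.} We give a lower bound for every randomized quantized algorithm on a directed graph (Theorem~\ref{thm}). In dimension $n\ge\kappa^{1+o(1)}$ it matches the rate of RC-ALADIN, including the constant in the exponent (Corollary~\ref{cor:exact}).
\\\noindent\textbf{B.} We show that one-sided regularity gives no dimension-free linear rate for any algorithm. At high accuracy, each further digit costs $n^{1/2-o(1)}$ exchanges (Corollary~\ref{cor:one}).
\\\noindent\textbf{C.} The main tool is an embedding of pointer chasing into convex optimization (Lemma~\ref{lem:embed}). It hides $T$ consecutive pointers in every constant factor of accuracy, in dimension only $T^{2+o(1)}$.

\section{Notation and Preliminaries}

\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $[M]=\{1,\dots,M\}$. The floor of a vector is taken entrywise. For $0<\mu<L$, the class $\mathcal F_{\mu,L}$ consists of the $\mu$-strongly convex functions on $\R^n$ with $L$-Lipschitz gradient. We set
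\[
\kappa=\frac L\mu,\qquad q(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
The symbol $C_d$ denotes a constant that depends only on $d$ and may change between statements.

\textbf{Graph Theory.}
The network is a strongly connected digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge2$ nodes and diameter $D$. The distance from one set of nodes to another is the length of a shortest directed path from the first to the second.

\textbf{Quantization.}
In each time step, each edge carries a string of $B$ bits. The encoding is arbitrary, so every finite-range quantizer is covered.

\textbf{Interpolation.}
We construct cost functions with the following result of Taylor, Hendrickx and Glineur.

\begin{lemma}[{\cite[Theorem 4]{taylor}}]\label{lem:int}
Let a finite set of triples $(x,g,\varphi)\in\R^n\times\R^n\times\R$ be given. Some $f\in\mathcal F_{\mu,L}$ satisfies $f(x)=\varphi$ and $\nabla f(x)=g$ for all of them if and only if every ordered pair of triples satisfies
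\begin{multline}\label{eq:int}
2(L-\mu)\big(\varphi'-\varphi-g^\top(x'-x)\big)\ge\|g'-g\|^2\\
+\mu L\|x'-x\|^2-2\mu(g'-g)^\top(x'-x).
\end{multline}
\end{lemma}

\section{Problem Formulation}

Node $i$ holds a cost $f_i:\R^n\to\R$. The nodes seek the solution $z^*$ of
\begin{equation}\label{eq:problem}
\min_{z\in\R^n}\ f(z)=\frac1N\sum_{i=1}^Nf_i(z).
\end{equation}

An \emph{algorithm} runs for $K\ge1$ synchronous time steps. Each message of node $i$ is an arbitrary function of $f_i$, of the messages that $i$ received in earlier steps, and of a random seed shared by all nodes. At the end, node $i$ outputs an estimate $\hat z_i$, computed from $f_i$, the seed and all messages it received. The graph and the parameters of the problem class are known to every node.

Thus a node may solve local problems exactly, differentiate to any order, or send a compressed model of its whole cost. Single-layer and two-layer methods are both included.

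\section{Preliminaries of RC-ALADIN}

With penalty $\rho>0$, one iteration of RC-ALADIN \cite{duwang,source} can be written as
\begin{subequations}\label{eq:rc}
\begin{align}
x_i^+&=\arg\min_{x}\ f_i(x)+\lambda_i^\top x+\tfrac\rho2\|x-z\|^2,\label{eq:rca}\\
y_i&=2x_i^+-z+\lambda_i/\rho,\label{eq:rcb}\\
z^+&=\textstyle\frac1N\sum_iy_i,\label{eq:rcc}\\
\lambda_i^+&=\rho(y_i-z^+).\label{eq:rcd}
\end{align}
\end{subequations}
Only \eqref{eq:rcc} requires communication. In the variables $s_i=z-\lambda_i/\rho$, the iteration becomes
\begin{equation}\label{eq:pr}
y_i=2\operatorname{prox}_{f_i/\rho}(s_i)-s_i,\qquad s_i^+=2z^+-y_i,
\end{equation}
which is Peaceman--Rachford splitting. If $f_i\in\mathcal F_{\mu,L}$ and $\rho=\sqrt{\mu L}$, then the map $s_i\mapsto y_i$ is $q(\kappa)$-Lipschitz \cite[Theorem~1]{giselsson}.

\section{The Optimal Rate with Quantized Communication}

We first describe the networks and the costs that we consider.

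\begin{assumption}\label{ass:graph}
There are disjoint sets $\mathcal U_1,\mathcal U_2\subset\mathcal V$, each with $\theta N/2\ge1$ nodes, such that the distance from either set to the other is at least the integer $D_0\ge1$.
\end{assumption}

\begin{assumption}\label{ass:cost}
Every $f_i$ belongs to $\mathcal F_{\mu,L}$, with $\kappa\ge2$, and
\[
\|z^*\|^2+\frac1{N\mu L}\sum_{i=1}^N\|\nabla f_i(z^*)\|^2\le R^2.
\]
\end{assumption}

Every digraph satisfies Assumption~\ref{ass:graph} with $D_0=1$ and $\theta\ge2/3$, and with $\theta=1$ if $N$ is even. Assumption~\ref{ass:cost} bounds the primal--dual distance from the origin to the solution. The best achievable error is
\[
\Err(K)=\inf_{\text{algorithms}}\ \sup_{f_1,\dots,f_N}\ \max_i\ \big(\E\|\hat z_i-z^*\|^2\big)^{1/2},
\]
where the supremum is over the costs in Assumption~\ref{ass:cost}.

\subsection{Algorithm Development}

Algorithm~\ref{alg} provides the upper bound. It keeps the two layers of \cite{source}, but uses flooding as the inner layer. It quantizes differences with a shrinking level, as in \cite{magnusson,michelusi}.

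\begin{algorithm}[h]
\caption{RC-ALADIN with differential quantization}\label{alg}
\textbf{Input.} $\gamma\in(0,1)$, $\rho=\sqrt{\mu L}$, $q=q(\kappa)$, $\bar q=q^{1-\gamma}$, and levels $\Delta_l=(\bar q-q)R\bar q^{\,l}/(2\sqrt n)$.\\
\textbf{Initialization.} $z=\lambda_i=\hat y_i=0$ for all $i$.\\
\textbf{Iteration.} For $l=0,1,\dots$, each node $i$:
\begin{enumerate}
\item computes $y_i$ by \eqref{eq:rca} and \eqref{eq:rcb};
\item floods $\nu_i=\lfloor(y_i-\hat y_i)/\Delta_l\rfloor$ for $D$ time steps;
\item sets $\hat y_j\leftarrow\hat y_j+\Delta_l\nu_j$ for all $j$, and $z^+=\frac1N\sum_j\hat y_j$;
\item updates $\lambda_i$ by \eqref{eq:rcd}.
\end{enumerate}
\textbf{Output.} The latest value of $z$.
\end{algorithm}

\begin{lemma}\label{lem:upper}
Under Assumption~\ref{ass:cost}, after $l$ iterations Algorithm~\ref{alg} satisfies $\|z-z^*\|\le R\,q(\kappa)^{(1-\gamma)l}$. Each $\nu_i$ can be encoded with $B_0=O(n\log(Nn\kappa/\gamma))$ bits.
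\end{lemma}
\textit{Proof.} See Appendix~\ref{app:upper}.\hfill$\blacksquare$

Hence $B=B_0$ suffices on the complete digraph, and $B=O(NB_0)$ suffices on any digraph. Lemma~\ref{lem:upper} combines known arguments. The new result is the converse.

\subsection{Lower Bound Analysis}

The lower bound rests on two lemmas about pointer chasing. A \emph{path} is a sequence $v=(v_0,\dots,v_J)\in[M]^{J+1}$ with $v_0=1$. There are tables $t_0,\dots,t_{J-1}:[M]\to[M]$. Player~1 holds the tables with even index, and Player~2 holds those with odd index. A path is \emph{consistent} with a player's tables if $v_{j+1}=t_j(v_j)$ for every table $t_j$ of that player. Exactly one path, the \emph{true path}, is consistent with both players.

The first lemma places the paths in $\R^n$. It does so in such a way that one quadratic form is positive on the differences of the paths that Player~1 considers possible, and negative on those of Player~2.

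\begin{lemma}\label{lem:embed}
Let $r\in(0,1)$, $\xi\in(0,1]$ and $c=(1-r^2)/(1+r^2)$. Let $F,M\ge2$ be powers of two and let $d,k\ge1$ be integers. Put $P=F^d$ and $J=k+P$. Suppose that
\[
r^P\le\xi c/64,\qquad n\ge C_d\,\xi^{-2}P^2F^2(\log_2M)^{2d+1}.
\]
Then there are a diagonal matrix $S$ with diagonal entries $\pm1$ and a map $v\mapsto x(v)$ from paths to the unit ball of $\R^n$ with the following properties, where $e=x(v)-x(v')$.
\begin{enumerate}
\item[(i)] If $v,v'$ are consistent with the same tables of Player~1, then $e^\top Se\ge(1-\xi)c\|e\|^2$. For Player~2 the same holds with $-S$ in place of $S$.
\item[(ii)] If $v_j=v_j'$ for all $j\le k$ and $v_j\ne v_j'$ for all $j>k$, then $\|e\|^2\ge\frac23r^{2k}$.
\end{enumerate}
\end{lemma}
\textit{Proof.} See Appendix~\ref{app:embed}.\hfill$\blacksquare$

The second lemma is a version of the bound of Nisan and Wigderson \cite{nisan}. In one \emph{round}, both players send a message simultaneously.

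\begin{lemma}\label{lem:pointer}
Let all table entries be independent and uniform, and let $v$ be the true path. Suppose the players use $m<J$ rounds and fixed-length messages with at most $H$ bits in total. Then the player who does not hold $t_m$ guesses $v_{m+1}$ with probability at most
\[
\frac1M+m\sqrt{\frac{H+m\log_2M}{M}}.
\]
\end{lemma}
\textit{Proof.} See Appendix~\ref{app:pointer}.\hfill$\blacksquare$

We can now state the main result.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass:graph} hold, and suppose that $\kappa_\theta:=1+\theta(\kappa-1)\ge2$. Let $\gamma\in(0,1]$ and let $d\ge1$ be an integer. If
\begin{equation}\label{eq:dim}
n\ge C_d\,\gamma^{-2}\,\kappa_\theta^{\,1+1/d}\,\ln^{2d+5}(NKB\kappa_\theta/\gamma),
\end{equation}
then
\begin{equation}\label{eq:lower}
\Err(K)\ge\frac R4\,q(\kappa_\theta)^{(1+\gamma)\lceil K/D_0\rceil}.
\end{equation}
\end{theorem}
\textit{Proof.} See Appendix~\ref{app:thm}.\hfill$\blacksquare$

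The proof has the following outline. By Lemma~\ref{lem:embed}(i), the indefinite quadratic $x^\top Sx$ agrees to first order with a strongly convex function on the points of all paths consistent with Player~1. The same holds for $-x^\top Sx$ and Player~2. The two gradients cancel at the point of the true path, so that point is the minimizer. By Lemma~\ref{lem:pointer}, each round reveals only one more pointer, which reduces the error by the factor $r$.

\begin{corollary}\label{cor:exact}
Let $\mathcal G$ be complete, let $N$ be even, and let $\gamma\in(0,1)$. If $B\ge B_0$ and \eqref{eq:dim} holds with $\theta=1$, then
\[
\tfrac14R\,q(\kappa)^{(1+\gamma)K}\le\Err(K)\le R\,q(\kappa)^{(1-\gamma)K}.
\]
\end{corollary}
\textit{Proof.} Apply Lemma~\ref{lem:upper} and Theorem~\ref{thm} with $D=D_0=1$.\hfill$\blacksquare$

The bandwidth enters \eqref{eq:dim} only through its logarithm. In this regime, therefore, transmitting Hessians or derivative tensors of any fixed order does not improve the worst-case rate. Neither does any rule for adapting the penalty.

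\vspace{.2cm}
\noindent\textbf{Comparison with Previous Works.}
The geometric weights $r^j$ in our construction come from Nesterov's chain quadratic \cite{nesterov}. Giving its even and odd links to different nodes is the idea of \cite{arjevani}, also used in \cite{scaman}. In those works a node could read all of its links from its own cost, and only the restriction on the algorithm prevents it from sending them. Here each true link is hidden among more decoys than the network can transmit.

The difficulty is to keep the costs convex in low dimension. About $\sqrt\kappa$ links have comparable weight. If each link has its own nearly orthogonal code, each code must be accurate to $1/\sqrt\kappa$, and the dimension becomes $\kappa^{3/2}$. We instead route the links through a hierarchy of Reed--Solomon addresses, so that two paths that have separated rarely use the same coordinates. This draws on the superimposed codes of \cite{kautz} and is in the spirit of tree codes \cite{schulman}. Unlike in a tree code, separated paths are allowed to merge again.

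\vspace{.2cm}
\noindent\textbf{Relaxing Strong Convexity or Smoothness.}
Under either one-sided assumption of \cite{source}, the condition number is unrestricted. Choosing it according to the horizon and the dimension gives the following bounds.

\begin{corollary}\label{cor:one}
There is an absolute constant $c_0>0$ with the following property. For each $\beta\in(0,\frac12)$ there are $a,n_0>0$ such that the statements below hold whenever $n\ge n_0$, $NKB\le\exp(n^a)$, and Assumption~\ref{ass:graph} holds. Put $k=\lceil K/D_0\rceil$ and
\[
\psi=\frac{c_0\,\theta}{\min\{k+1,\ n^{1/2-\beta}\}^2}\,\exp\Big(-\frac{16k}{n^{1/2-\beta}}\Big).
\]
\begin{enumerate}
\item[(i)] For every algorithm there are convex $L$-smooth costs with $\|z^*\|\le R$, and a node $i$, such that
\[
\E f(\hat z_i)-f(z^*)\ge LR^2\psi.
\]
\item[(ii)] For every algorithm there are differentiable $\mu$-strongly convex costs with $\mu\|z^*\|\le G$ and $\frac1N\sum_j\|\nabla f_j(z^*)\|^2\le G^2$, and a node $i$, such that
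\[
\E\|\hat z_i-z^*\|^2\ge(G/\mu)^2\psi.
\]
\end{enumerate}
\end{corollary}
\textit{Proof.} See Appendix~\ref{app:cor}.\hfill$\blacksquare$

Thus no algorithm beats the order $1/k^2$ during the first $n^{1/2-\beta}$ rounds. For constant $\theta$ and within the stated horizon, a relative accuracy $\epsilon\le n^{-2}$ requires $\Omega(D_0\,n^{1/2-\beta}\log(1/\epsilon))$ time steps. In particular, the constant $\delta$ of \cite{source} cannot be made uniform over either class by any redesign of the algorithm.

\begin{remark}
Classical interior-point theory shows why the exponent $1/2$ is the limit for fixed $N$. Let each node use the universal barrier of a bounded part of its epigraph. The sum of these barriers has parameter $O(Nn)$, so path following takes $O(\sqrt{Nn}\log(Nn\kappa/\epsilon))$ Newton steps \cite{nn}. Each step needs one gradient and one Hessian from every node. The Hessians change by a bounded factor per step, so polynomially many bits suffice for the usual rounding. This method overtakes RC-ALADIN when $n$ is polynomially smaller than $\kappa$. No proof in this paper uses this remark.
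\end{remark}

\section{Illustrative Examples}

Both examples assume \eqref{eq:dim} and enough bandwidth for flooding.

Consider first a directed ring with $N$ divisible by four, and let $\kappa\ge3$. Two opposite arcs of $N/4$ nodes give $\theta=1/2$ and $D_0>D/4$. At high accuracy, Theorem~\ref{thm} and Lemma~\ref{lem:upper} show that the optimal number of time steps is $\Theta(D\sqrt\kappa\log(1/\epsilon))$.

Next, join two complete digraphs of equal size by a two-way path with $D-2$ edges. Then $D_0=D-2$, and $\theta\to1$ as the two complete parts grow. For large $D$ and small $\gamma$, the ratio of the exponents in Theorem~\ref{thm} and Lemma~\ref{lem:upper} approaches one. On these networks, interleaving optimization with communication gives no asymptotic gain over one local solve per complete averaging phase.

\section{Conclusions and Future Directions}

We proved a lower bound for decentralized convex optimization that restricts only the number of transmitted bits. It identifies the rate of RC-ALADIN as the best possible in dimension $\kappa^{1+o(1)}$ and above. It also shows that, without two-sided regularity, linear convergence costs $n^{1/2-o(1)}$ exchanges per digit.

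Three questions remain open. The first is whether the factor $\kappa^{1/d}$ in \eqref{eq:dim} can be replaced by logarithms. The second is the exact constant in the exponent when $\theta$ is bounded away from one. The third is the optimal dependence on $n$ when $N$ grows with $n$.

\appendices

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

Write $|s|^2=\frac1N\sum_i\|s_i\|^2$. The fixed point of \eqref{eq:pr} is
\[
s_i^*=z^*+\nabla f_i(z^*)/\rho,\qquad y_i^*=z^*-\nabla f_i(z^*)/\rho.
\]
The gradients sum to zero, so $|s^*|=|y^*|\le R$.

Let $\bar y$ be the average of the $y_i$. The map $y\mapsto(2\bar y-y_i)_i$ is a linear isometry, and step~3 of the algorithm gives $\|z^+-\bar y\|\le\sqrt n\Delta_l$. Hence the error $E_l=|s-s^*|$ at the start of iteration $l$ satisfies
\[
E_{l+1}\le qE_l+2\sqrt n\Delta_l.
\]
By induction, $E_l\le R\bar q^{\,l}$. It follows that $\|z^+-z^*\|\le qE_l+\sqrt n\Delta_l\le R\bar q^{\,l+1}$.

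For $l\ge1$, the vector quantized in step~2 satisfies
\begin{align*}
\|y_i-\hat y_i\|_\infty&\le\sqrt Nq(E_l+E_{l-1})+\Delta_{l-1}\\
&\le2\sqrt NR\bar q^{\,l}+\Delta_l/\bar q.
\end{align*}
The last bound also holds for $l=0$, because then $|y|\le2R$. Since $\kappa\ge2$, we have $q\ge1/6$ and
\[
\bar q-q\ge q\gamma\ln(1/q)\ge\gamma/(3\sqrt\kappa).
\]
The entries of $\nu_i$ are therefore $O(\sqrt{Nn\kappa}/\gamma)$, which gives the bound on $B_0$.

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

Set
\begin{gather*}
\Lambda=d\log_2M,\qquad\Gamma=(dF+2)\Lambda^d,\\
\eta=\xi/(12\Gamma),\qquad\zeta=r^P.
\end{gather*}
We call $j\in\{0,\dots,J-1\}$ a \emph{step}. Step $j$ leads from $v_j$ to $v_{j+1}$.

\emph{1) Contexts.}
For $0\le i\le d$, an interval of level $i$ is a set $\{mF^i,\dots,(m+1)F^i-1\}$ with $0\le mF^i<J$. An interval of level $i\ge1$ has at most $F$ children of level $i-1$. We number them by distinct elements of the field $\mathbb F$ with $F$ elements.

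Let $I$ have level $i$, and let $I_d\supset\dots\supset I_i=I$ be the intervals of levels $d,\dots,i$ that contain it. The \emph{context} of $I$ along $v$ is
\[
h_I(v)=(v_{\min I_d},\dots,v_{\min I_i}).
\]
The context of a child extends that of its parent. A step $j$ is an interval of level zero, and its context $h_j(v)\in[M]^{d+1}$ ends with $v_j$.

\emph{2) Addresses.}
At each level $i\ge1$ there are at most $M^d\le F^\Lambda$ possible contexts. Assign to them distinct polynomials over $\mathbb F$ of degree less than $\Lambda$. The \emph{address} $\alpha_j(v)\in\mathbb F^d$ of step $j$ is defined entry by entry. For entry $i$, take the interval $I$ of level $i$ that contains $j$. Evaluate the polynomial of $h_I(v)$ at the number of the child of $I$ that contains $j$. The address is determined by $j$ and $h_j(v)$.

If $I$ has level $i$ and $h_I(v)\ne h_I(v')$, then
\begin{equation}\label{eq:few}
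\big|\{j\in I:\alpha_j(v)=\alpha_j(v')\}\big|\le\Lambda^i.
\end{equation}
This is clear for $i=0$. For $i\ge1$, the two polynomials agree at fewer than $\Lambda$ points, so equal addresses occur in fewer than $\Lambda$ children. The contexts of each child also differ, and \eqref{eq:few} follows by induction.

\emph{3) The map.}
Let $b=\lceil4(d+2)\eta^{-2}\log_2M\rceil$. There are unit vectors $\chi(h)\in\R^b$, indexed by $h\in[M]^{d+2}$, such that
\[
|\chi(h)^\top\chi(h')|\le\eta\qquad\text{for }h\ne h'.
\]
Indeed, by Hoeffding's inequality, a pair of independent normalized sign vectors fails with probability at most $2\exp(-b\eta^2/2)$, and there are fewer than $M^{2(d+2)}/2$ pairs.

Take $2P^2$ disjoint groups of $b$ coordinates, called \emph{cells}. Index them by a residue modulo $P$, an address in $\mathbb F^d$, and a sign. They fit in $\R^n$ by the hypothesis on $n$. Let $S$ multiply each cell by its sign and fix the unused coordinates.

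Put $\sigma_j=1$ for odd $j$ and $\sigma_j=-1$ for even $j$. For each step define two unit vectors:
\begin{itemize}
\item $p_j(v)$ is $\chi(h_j(v),1)$, placed in the cell $(j\bmod P,\ \alpha_j(v),\ -\sigma_j)$;
\item $u_j(v)$ is $\chi(h_j(v),v_{j+1})$, placed in the cell $(j\bmod P,\ \alpha_j(v),\ \sigma_j)$.
\end{itemize}
Set
\begin{gather*}
X(v)=\sum_{j=0}^{J-1}r^j\big(p_j(v)+u_j(v)\big),\\
R_0^2=\frac{2(1-\zeta^2)}{(1-r^2)(1-\zeta)^2},\qquad x(v)=\frac{X(v)}{R_0}.
\end{gather*}
Any $P$ consecutive steps use disjoint cells. The triangle inequality over blocks of $P$ steps therefore gives $\|X(v)\|\le R_0$.

\emph{4) Splits and collisions.}
Fix two distinct paths $v,v'$, and mark the quantities of $v'$ with primes. Define
\[
Q_j=\|u_j-u_j'\|^2-\|p_j-p_j'\|^2.
\]
Each step is of one of four types.
\begin{itemize}
\item If $h_j=h_j'$ and $v_{j+1}=v_{j+1}'$, then $Q_j=0$.
\item If $h_j=h_j'$ and $v_{j+1}\ne v_{j+1}'$, then $Q_j\ge2(1-\eta)$. We call $j$ a \emph{split}.
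\item If $h_j\ne h_j'$ and $\alpha_j\ne\alpha_j'$, then both squared distances equal $2$, so $Q_j=0$.
\item If $h_j\ne h_j'$ and $\alpha_j=\alpha_j'$, then $|Q_j|\le4\eta$. We call $j$ a \emph{collision}.
\end{itemize}
The first step $j_*$ with $v_{j_*+1}\ne v_{j_*+1}'$ is a split. Put $w=r^{2j_*}$ and $W=\sum_{\text{splits }j}r^{2j}$, so that $W\ge w$. We claim that
\begin{equation}\label{eq:charge}
\sum_{\text{collisions }j}r^{2j}\le\Gamma W.
\end{equation}

Each collision lies in a maximal interval $I$ whose two contexts differ. By \eqref{eq:few}, such an interval contributes at most $\Lambda^dr^{2\min I}$ to the left-hand side.

Suppose first that $I$ has level less than $d$. Its parent $I^+$ has equal contexts. Hence the paths agree at $\min I^+$ and differ at $\min I$. Let $j\ge\min I^+$ be the first step with $v_{j+1}\ne v_{j+1}'$. Then $j\in I^+$ and $j<\min I$. Each entry of $h_j$ is either an entry of $h_{I^+}$ or a pointer with index in $[\min I^+,j]$. Thus $h_j=h_j'$, and $j$ is a split. Charge $I$ to this split. A split has $d$ ancestors, each with at most $F$ children, so it is charged at most $dF$ times. These intervals contribute at most $dF\Lambda^dW$ in total.

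The remaining intervals have level $d$. They start at distinct multiples of $P$ larger than $j_*$. They contribute at most $\Lambda^dw/(1-\zeta^2)\le2\Lambda^dW$. This proves \eqref{eq:charge}.

\emph{5) Proof of (i).}
The case $v=v'$ is trivial. Let $v\ne v'$ be consistent with the same tables of Player~1. At a split, $v_j=v_j'$ and $v_{j+1}\ne v_{j+1}'$. So $j$ must be odd, and $\sigma_j=1$. By \eqref{eq:charge},
\begin{equation}\label{eq:signed}
\sum_j\sigma_jr^{2j}Q_j\ge\big(2-2\eta-4\eta\Gamma\big)W\ge2\Big(1-\frac\xi4\Big)w.
\end{equation}
The vectors of the two paths agree before step $j_*$, and $p_{j_*}=p_{j_*}'$. Every other squared distance is at most $2(1+\eta)$. Since $1+2r^2/(1-r^2)=1/c$, we obtain
\begin{equation}\label{eq:unsigned}
\sum_jr^{2j}\big(\|p_j-p_j'\|^2+\|u_j-u_j'\|^2\big)\le2(1+\eta)\frac wc.
\end{equation}

It remains to account for the reuse of cells. Write $Y=X(v)-X(v')=\sum_{l\ge0}Y_l$, where $Y_l$ collects the steps with $j_*+lP\le j<j_*+(l+1)P$. Within one $Y_l$, different steps use disjoint cells. Hence $\sum_lY_l^\top SY_l$ is the left-hand side of \eqref{eq:signed}, and $\sum_l\|Y_l\|^2$ is the left-hand side of \eqref{eq:unsigned}. Moreover,
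\[
\|Y_l\|^2\le\frac{8\zeta^{2l}w}{1-r^2}\le\frac{8\zeta^{2l}w}{c}.
\]
The cross terms in either $Y^\top SY$ or $\|Y\|^2$ thus have absolute value at most
\[
2\sum_{l<l'}\|Y_l\|\|Y_{l'}\|\le\frac{16\,\zeta w}{c(1-\zeta)(1-\zeta^2)}\le\frac{32\zeta w}c\le\frac{\xi w}2.
\]
Consequently,
\[
Y^\top SY\ge2w\Big(1-\frac\xi2\Big),\qquad\|Y\|^2\le\frac{2w}c\Big(1+\frac\xi2\Big).
\]
Dividing gives (i) for Player~1. For Player~2 every split is even, and the same argument applies to $-S$.

\emph{6) Proof of (ii).}
Only the $P$ steps $k,\dots,J-1$ contribute to $Y$, and they use disjoint cells. Each of them has $\|u_j-u_j'\|^2\ge2(1-\eta)$. Therefore
\begin{align*}
\|e\|^2&\ge\frac{2(1-\eta)r^{2k}(1-\zeta^2)}{(1-r^2)R_0^2}\\
&=(1-\eta)(1-\zeta)^2r^{2k}\ge\tfrac23r^{2k}.
\end{align*}

\section{Proof of Lemma~\ref{lem:pointer}}\label{app:pointer}

We fix the random seed, so that the protocol is deterministic. Let $\Pi_l$ consist of $v_0,\dots,v_l$ and the messages of the first $l$ rounds. Each item of $\Pi_l$ is a function of earlier items and of one player's tables. Hence the two players' tables are independent given $\Pi_l$.

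Let $\epsilon_l$ be the expected total variation distance between the law of $v_{l+1}$ given $\Pi_l$ and the uniform law. Then $\epsilon_0=0$.

For $1\le l\le m$, let $\Pi'$ consist of $\Pi_{l-1}$ and the round-$l$ message of the holder of $t_l$. For $y\in[M]$, let $\tau(y)$ be the total variation distance between the law of $t_l(y)$ given $\Pi'$ and the uniform law.

Passing from $\Pi'$ to $\Pi_l$ reveals only functions of the other player's tables, among them $v_l$. So $\epsilon_l=\E\,\tau(v_l)$. By the same independence, the law of $v_l$ given $\Pi'$ equals its law given $\Pi_{l-1}$. Since $0\le\tau\le1$,
\[
\epsilon_l\le\epsilon_{l-1}+\frac1M\sum_{y\in[M]}\E\,\tau(y).
\]
The entries of $t_l$ are independent, so the mutual informations, measured in bits, satisfy
\[
\sum_yI(t_l(y);\Pi')\le I(t_l;\Pi')\le H+m\log_2M.
\]
By the inequalities of Pinsker and Jensen,
\[
\epsilon_l\le\epsilon_{l-1}+\sqrt{(H+m\log_2M)/M}.
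\]
Finally, given $\Pi_m$, the guess and $v_{m+1}$ depend on the tables of different players, so they are independent. They agree with probability at most $1/M+\epsilon_m$.

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

\emph{1) Parameters.}
Put $k=\lceil K/D_0\rceil$ and
\[
\omega=-\ln q(\kappa_\theta),\quad r=\exp(-(1+\gamma)\omega),\quad\xi=\gamma/200.
\]
Then $2/\sqrt{\kappa_\theta}\le\omega\le1.77$, and the constant of Lemma~\ref{lem:embed} is $c=\tanh((1+\gamma)\omega)$. For $0<t\le3.54$, the derivative of $\ln\tanh t$ with respect to $\ln t$ is $2t/\sinh2t\ge1/100$. Thus $\tanh\omega\le(1+\gamma)^{-1/100}c\le(1-\xi)c$, that is,
\begin{equation}\label{eq:margin}
(1-\xi)c\ge\tanh\omega=\frac{2\sqrt{\kappa_\theta}}{\kappa_\theta+1}.
\end{equation}

Let $P_0=\sqrt{\kappa_\theta}\ln(12800\kappa_\theta/\gamma)$, and let $F$ be the smallest power of two with $F^d\ge P_0$. Then $F\le2P_0^{1/d}$. Put $P=F^d$ and $J=k+P$. Since $c\ge1/\sqrt{\kappa_\theta}$, we have $r^P\le\xi c/64$.

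Choose a power of two $M$, bounded by a fixed polynomial in $JNKB$, such that
\begin{equation}\label{eq:M}
\frac1M+J\sqrt{\frac{N^2KB+2J\log_2M}M}\le\frac1{4J}.
\end{equation}
With $\ell=\ln(NKB\kappa_\theta/\gamma)$, we have $P_0=O(\sqrt{\kappa_\theta}\,\ell)$ and $\log_2M\le C_d\ell$. The dimension required by Lemma~\ref{lem:embed} is therefore at most $C_d\gamma^{-2}\kappa_\theta^{1+1/d}\ell^{2d+5}$, which \eqref{eq:dim} provides. Let $S$ and $x(\cdot)$ be given by that lemma, and put $z(v)=\frac R2x(v)$.

\emph{2) The costs.}
Set
\begin{gather*}
\tau=\mu(1-\theta)/\theta,\qquad\tilde\mu=\mu+\tau,\\
\tilde L=L+\tau,\qquad\tilde\rho=(\tilde\mu\tilde L)^{1/2}.
\end{gather*}
Then $\tilde L/\tilde\mu=\kappa_\theta$. Fix the tables of Player~1, and consider the triples
\[
\Big(z(v),\ \tilde\rho Sz(v),\ \tfrac{\tilde\rho}2z(v)^\top Sz(v)\Big)
\]
over all paths $v$ consistent with them. Let $e=z(v')-z(v)$. Since $\|Se\|=\|e\|$, condition \eqref{eq:int} for $\mathcal F_{\tilde\mu,\tilde L}$ reads
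\[
(\tilde L-\tilde\mu)\tilde\rho\,e^\top Se\ge2\tilde\rho^2\|e\|^2-2\tilde\mu\tilde\rho\,e^\top Se.
\]
This is equivalent to $e^\top Se\ge\frac{2\sqrt{\kappa_\theta}}{\kappa_\theta+1}\|e\|^2$, which holds by Lemma~\ref{lem:embed}(i) and \eqref{eq:margin}.

Lemma~\ref{lem:int} now gives a function $\phi_1\in\mathcal F_{\tilde\mu,\tilde L}$ that depends only on the tables of Player~1. It satisfies $\nabla\phi_1(z(v))=\tilde\rho Sz(v)$ for every path consistent with them. In the same way, the tables of Player~2 determine $\phi_2\in\mathcal F_{\tilde\mu,\tilde L}$ with $\nabla\phi_2(z(v))=-\tilde\rho Sz(v)$ for every path consistent with those tables. Define
\[
f_i(z)=\begin{cases}
\phi_1(z)-\frac\tau2\|z\|^2,&i\in\mathcal U_1,\\
\phi_2(z)-\frac\tau2\|z\|^2,&i\in\mathcal U_2,\\
\frac\mu2\|z\|^2,&\text{otherwise}.
\end{cases}
\]
Every $f_i$ belongs to $\mathcal F_{\mu,L}$. Since $\theta\tau=(1-\theta)\mu$, their average is $f=\frac\theta2(\phi_1+\phi_2)$. For the true path $v$ we get $\nabla f(z(v))=0$, so $z^*=z(v)$.

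We check Assumption~\ref{ass:cost}. We have $\|z^*\|\le R/2$. The cross terms from $\mathcal U_1$ and $\mathcal U_2$ cancel in the following sum, which gives
\begin{align*}
\frac1N\sum_i\|\nabla f_i(z^*)\|^2&=\big(\theta(\tilde\rho^2+\tau^2)+(1-\theta)\mu^2\big)\|z^*\|^2\\
&=(\mu L+2\mu\tau)\|z^*\|^2.
\end{align*}
The hypothesis $\kappa_\theta\ge2$ implies $\tau\le L$. So this quantity is at most $3\mu L\|z^*\|^2$, and Assumption~\ref{ass:cost} holds.

\emph{3) Simulation by two players.}
Fix an algorithm, and divide its $K$ time steps into $k$ phases of at most $D_0$ steps. Suppose that both players know all messages sent before some phase.

By induction on $s$, Player~1 can compute the messages that a node sends in step $s$ of the phase, provided the distance from $\mathcal U_2$ to that node is at least $s$. Indeed, Player~1 knows the cost of such a node, and its in-neighbors are at distance at least $s-1$ from $\mathcal U_2$. In particular, Player~1 can compute all messages sent by $\mathcal U_1$ during the phase. Player~2 can do the same for $\mathcal U_2$.

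The players exchange these messages in one round. The remaining costs are public, so both players can then reconstruct the whole phase. This gives a protocol with $k$ rounds and at most $N^2KB$ bits. We add to round $l$ an announcement of $v_l$ by the holder of $t_{l-1}$.

\emph{4) The error.}
Draw the tables uniformly at random. Consider the player who does not hold $t_k$, and a node $i$ in that player's set. Let $\mathcal W$ consist of that player's tables, the transcript and the seed. Then $\hat z_i$ is a function of $\mathcal W$.

Let this player draw a path $v'$ from the conditional law of the true path $v$ given $\mathcal W$, using fresh randomness. The conditional mean minimizes the mean square error, so
\begin{equation}\label{eq:var}
\E\|\hat z_i-z(v)\|^2\ge\tfrac12\E\|z(v)-z(v')\|^2.
\end{equation}

The transcript contains $v_1,\dots,v_k$, so $v_j'=v_j$ for $j\le k$. We claim that $\Pr[v_j'=v_j]\le1/(4J)$ for each $j>k$. For $j=k+1$, this follows from Lemma~\ref{lem:pointer} and \eqref{eq:M}. For $j\ge k+2$, let the player announce $v_j'$ in round $k+1$, and add empty rounds up to round $j-1$. Both players can then output $v_j'$, so Lemma~\ref{lem:pointer} applies with $m=j-1$.

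By a union bound, the hypothesis of Lemma~\ref{lem:embed}(ii) holds with probability at least $3/4$. Then \eqref{eq:var} gives
\[
\E\|\hat z_i-z^*\|^2\ge\frac12\cdot\frac34\cdot\frac23\cdot\frac{R^2}4\,r^{2k}=\frac{R^2}{16}\,r^{2k}.
\]
Some choice of tables attains at least this average, which proves \eqref{eq:lower}.

\section{Proof of Corollary~\ref{cor:one}}\label{app:cor}

Let $T=\min\{k+1,n^{1/2-\beta}\}$, so that $T\ge2$ for large $n$. Choose $\kappa$ with $\kappa_\theta=T^2$. Then $\kappa\le T^2/\theta$.

Take $\gamma=1$, $d=\lceil1/\beta\rceil$ and $a=\beta/(4d+10)$. We have $\kappa_\theta^{1+1/d}\le n^{1-\beta}$, and the logarithmic factor in \eqref{eq:dim} is $O(n^{\beta/2})$. Hence \eqref{eq:dim} holds for large $n$.

Now $-\ln q(T^2)\le4/T$ and $k/T\le1+k/n^{1/2-\beta}$. Theorem~\ref{thm} therefore gives an instance and a node $i$ with
\[
\E\|\hat z_i-z^*\|^2\ge\frac{R^2}{16}\exp\Big(-16-\frac{16k}{n^{1/2-\beta}}\Big).
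\]
For (i), take $\mu=L/\kappa\ge\theta L/T^2$ and use $f(z)-f(z^*)\ge\frac\mu2\|z-z^*\|^2$. For (ii), take $L=\kappa\mu$ and $R=G/(\mu\sqrt\kappa)$. Assumption~\ref{ass:cost} then implies the two stated bounds on the instance, and $R^2\ge\theta G^2/(\mu T)^2$. Both claims follow with $c_0=\exp(-16)/32$.

\end{document}
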